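\documentclass[a4paper]{article}
\usepackage{natbib,amsmath,amsthm,amssymb,enumitem,algorithm,algorithmic}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\pref{\pi^{\mathrm{ref}}}
\def\Tmean{\mathsf{T}_{\mathrm{mean}}}
\def\Tmax{\mathsf{T}_{\max}}

\title{The query complexity of guided sampling with an imperfect process reward model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Process reward models are used to steer a language model towards a reward-tilted distribution on strings of length $H$. If the action-level coverage constant is $A$ and the reward model has $\chi^2$ accuracy constant $C$, sequential Monte Carlo is known to reach total variation error $\epsilon$ with $O(ACH^3/\epsilon^2)$ evaluations of the reward model. We determine the optimal cost over all algorithms. Up to logarithmic factors it is $AC\min\{C,H\}H^2/\epsilon$ in expectation, with $\epsilon^2$ in place of $\epsilon$ under a deterministic budget. For fixed $C\geq8$ the optimal expected cost is $\Theta(AH^2/\epsilon)$, a saving of $H/\epsilon$. It is attained by two particle filters whose sizes are set by the ratio of their normalising constant estimates. The analysis rests on a second-order expansion of self-normalised weights, taken from a recent study of the InfoNCE loss. We also show that every particle method of fixed width needs $ACH^2/\epsilon^2$ particles, up to logarithmic factors, so the saving cannot be had from a better analysis of the standard algorithm.
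\end{abstract}

\section{Introduction}

Many inference-time methods for language models aim to sample from a base model reweighted by a reward on complete responses \citep{lew2023,zhao2024}. A process reward model, which we call a \emph{guide}, helps by scoring partial responses. Guides are learned, so one can hope for them to be accurate on average, but hardly on every prefix. \citet{golowich2026} asked how accurately one can sample with a given number of evaluations of the guide. They identified two criteria, action-level coverage and $\chi^2$ accuracy, under which sequential Monte Carlo (SMC) has polynomial cost. The present work finds the optimal cost under exactly those criteria.

\subsection{Guarantees for guided sampling}

In the notation of section \ref{sec:setup}, \citet[Thm.~3.2]{golowich2026} bound the total variation error of SMC with $N$ particles by
\begin{equation}\label{eq:known}
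\sqrt{\frac AN}\Big(H+\sum_{t=1}^{H-1}\sqrt{\chi^2(\pi_t\|\widehat\pi_t)}\Big)\leq 2H\sqrt{\frac{AC}{N}}.
\end{equation}
The resulting cost, $O(ACH^3/\epsilon^2)$, is the best we know of under these criteria. The same authors prove that myopic particle filters need a number of particles growing nearly logarithmically in $H$. This leaves a polynomial gap, and says nothing about algorithms which backtrack or look ahead.

More is known under uniform assumptions. Classical bounds of order $H/N$ for the law of an SMC sample require suitable uniform control of the weights or value functions \citep{delmoral2004,andrieu2018,huggins2019}. The backtracking sampler of \citet{rohatgi2025} has cost roughly quadratic in $H$ if the guide is within a constant factor of the true value function everywhere, and has a weaker guarantee for average-case errors. \citet{zhu2026} analyse SMC in terms of a bound on Bellman errors.

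\subsection{Bias of self-normalised weights}

Our starting point is the analysis of InfoNCE by \citet{whiteley2026}. It compares a softmax search over $k$ points with an idealised search which importance-weights the same points. A second-order expansion of the normalising denominator shows that the idealised search has bias $O(1/k)$, although its fluctuations are of order $1/\sqrt k$ \citep[Prop.~2 and Lem.~3]{whiteley2026}. The constant is a second moment of the weights, and no uniform bound on them is needed. An earlier bound of this form for importance sampling is \citep[Thm.~2.1]{agapiou2017}.

The last step of a particle method is such a search, so we might hope to replace the standard deviation in \eqref{eq:known} by a variance. The obstacle is that the variance added by a step of SMC is a product of two statistics of the same particles, and the criteria control only their separate means. We remove this obstacle by choosing the number of particles so that the two factors come from different filters.

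\subsection{Outline and contributions}

\begin{itemize}[leftmargin=*]
\item Section \ref{sec:setup} defines the sampling problem and its cost.
\item Section \ref{sec:upper} gives the samplers. The main one, algorithm \ref{alg:two}, has expected cost $O(AC^2H^2/\epsilon)$ (proposition \ref{prop:two}). One factor of $C$ can be dropped if the guide is calibrated (proposition \ref{prop:cal}). In general it can be exchanged for a factor of $H$, up to logarithms (proposition \ref{prop:tree}).
\item Section \ref{sec:lower} gives lower bounds. Proposition \ref{prop:lower} applies to every algorithm and matches the upper bounds in all four parameters, up to logarithms. Proposition \ref{prop:width} shows that \eqref{eq:known} is nearly sharp, and that no method of fixed width does much better.
\item Section \ref{sec:discussion} combines these results in theorem \ref{thm:main} and says what remains open. Proofs are deferred to the appendix.
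\end{itemize}

\subsection{Notation}

$\Sigma$ is a finite alphabet, $\varnothing$ is the empty string, $|x|$ is the length of $x$, and $xa$ denotes concatenation. For a finite measure $\gamma$ we write $\gamma(f)=\sum_x\gamma(x)f(x)$. The total variation distance is $\sup_E|\nu(E)-\pi(E)|$, and $1+\chi^2(\pi\|\nu)=\sum_x\pi(x)^2/\nu(x)$, with $0/0=0$. The relation $a\lesssim b$ means $a\leq cb$ for an absolute constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{Guided sampling with a process reward model}\label{sec:setup}

\subsection{Preliminaries}

An instance consists of:
\begin{itemize}
\item a base model $P(a|x)$, under which the first $t$ symbols have law $\pref_t$;
\item a reward $r:\Sigma^H\to[0,\infty)$, with $Z=\pref_H(r)>0$;
\item a guide $V\geq0$ on strings of length at most $H$, with $V(\varnothing)=1$, $V=r$ on $\Sigma^H$, and $Z_t=\pref_t(V)>0$.
\end{itemize}
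The target is $\pi(x)=\pref_H(x)r(x)/Z$, and $\pi_t$ is the law of its first $t$ symbols. The guide suggests the approximation $\widehat\pi_t(x)=\pref_t(x)V(x)/Z_t$. Write $Pf(x)=\sum_aP(a|x)f(xa)$. For $f:\Sigma^H\to[-1,1]$ put
$$h_f(x)=P^{H-|x|}(rf)(x)/Z,\qquad h=h_1 .$$
Thus $h$ is the true value function divided by $Z$, and $\pi_t=h\pref_t$. Our standing assumptions are the criteria of \citet{golowich2026}, with constants $A,C\geq1$.

\medskip\noindent\textbf{(A)} \emph{$h(xa)\leq Ah(x)$ whenever $xa$ has positive probability under the base model.}

\medskip\noindent\textbf{(B)} \emph{For every $t\leq H$, $\;1+\chi^2(\pi_t\|\widehat\pi_t)=Z_t\,\pref_t(h^2/V)\leq C$.}

\medskip
A \emph{sampler} knows $A,C,H,\epsilon$. It may draw from $P(\cdot|x)$ and evaluate $V(x)$ at any strings $x$, chosen adaptively. It returns a string or declares failure. Its \emph{error} is the total variation distance between the law of its output and $\pi$. Its \emph{cost} $T$ is the number of evaluations of $V$, where the returned string counts as one evaluation.

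Among samplers with error at most $\epsilon$ on every instance satisfying (A) and (B), let $\Tmean$ be the least achievable worst-case value of $\E T$. Let $\Tmax$ be the least achievable deterministic bound on $T$.

\subsection{Discussion of the setup}

\begin{itemize}[leftmargin=*]
\item Assumption (B) is unchanged if $V$ is multiplied by a different constant at each length. We call the guide \emph{calibrated} if $1/2\leq Z_t\leq2$ for all $t<H$. This can be arranged whenever the $Z_t$ are known within a factor of two. Calibration is assumed only where stated.
\item Our samplers only move forwards, use $H$ rounds of parallel queries, and make at most one draw from $P$ per evaluation of $V$. Our lower bounds hold even if $P$ is known.
\end{itemize}

\section{Samplers with second-order bias}\label{sec:upper}

\subsection{Relating sampling error to variance}

The next proposition is the argument of \citet[Lem.~3]{whiteley2026}, written for a general random measure in place of an i.i.d.\ weighted sample.

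\begin{prop}\label{prop:snis}
Let $\Gamma$ be a random finite measure on $\Sigma^H$ such that, for all $f:\Sigma^H\to[-1,1]$,
$$|\E\Gamma(f)-\pi(f)|\leq b,\qquad \E[(\Gamma(f)-\pi(f))^2]\leq v .$$
Draw from $\Gamma/\Gamma(1)$, declaring failure if $\Gamma(1)=0$. The error is at most $b+2v$.
\end{prop}

\subsection{Filters of adaptive size}

A \emph{filter} is a sequence of random measures $\gamma_t$ on $\Sigma^t$, with $\gamma_0=\delta_\varnothing$. Put
$$W_t=\gamma_t(V),\qquad S_t=\gamma_t(h^2/V),\qquad M_t(f)=\gamma_t(h_f).$$
Of these, the sampler sees only $W_t$, the usual estimate of $Z_t$. In a \emph{step of size} $N_t\geq1$, we draw $N_t$ independent pairs $x_l\sim V\gamma_t/W_t$, $a_l\sim P(\cdot|x_l)$, evaluate each $V(x_la_l)$, and set
\begin{equation}\label{eq:step}
\gamma_{t+1}=\frac{W_t}{N_t}\sum_{l=1}^{N_t}\frac{\delta_{x_la_l}}{V(x_l)}.
\end{equation}
If $W_t=0$, no step is taken and $\gamma_{t+1}=0$. Constant sizes give standard SMC.

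We run several filters together, distinguished by superscripts. At each time we use their joint history to choose the sizes, and possibly to \emph{stop} some filters. Given that history, the steps are independent. For a filter stopped at time $t$ we define $\gamma_s=0$ and $M_s=M_t$ for $s>t$. Thus $M_H$ is always a measure on $\Sigma^H$, and it equals $r\gamma_H/Z$ for a filter which is never stopped. Let $\omega_t=W_t/N_t$ if a step is taken at time $t$, and $\omega_t=0$ otherwise.

\begin{lem}\label{lem:filters}
For any such system and any $f:\Sigma^H\to[-1,1]$:
\begin{enumerate}[label=(\roman*)]
\item Each $(M^i_t(f))_t$ is a martingale started at $\pi(f)$, the variables $M_H^i(f)$ are uncorrelated, and
$$\E[(M^i_H(f)-\pi(f))^2]\leq A\sum_{t<H}\E[\omega^i_tS^i_t].$$
\item $\E W_t^i\leq Z_t$, $\;\E S_t^i\leq C/Z_t$, and $\E[W^j_tS^i_t]\leq C$ for $j\neq i$.
\item $M^i_t(1)^2\leq W^i_tS^i_t$ if filter $i$ was not stopped before time $t$.
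\end{enumerate}
\end{lem}

The martingale in (i) is standard \citep{delmoral2004}. For SMC we have $\omega_tS_t=W_tS_t/N$, with both factors from one filter, so (ii) does not help. If the guide is calibrated, we can cancel $W_t$ by taking $N_t=\lceil NW_t\rceil$.

\begin{prop}\label{prop:cal}
For calibrated guides and $\epsilon\in(0,1)$, there is a sampler with error at most $\epsilon$, $\E T\lesssim ACH^2/\epsilon$ and $T\lesssim ACH^2/\epsilon^2$.
\end{prop}

Letting a population follow its weights is an old device, used in pruning and enrichment \citep{grassberger1997}, branching filters \citep{crisan1999} and the particle cascade \citep{paige2014}. Systems of several filters appear in island methods \citep{verge2015}. The task here is to control both variance and cost from (A) and (B) when the $Z_t$ are unknown.

\subsection{Two filters which normalise each other}

\begin{algorithm}[h]
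\caption{Cross-normalised SMC}\label{alg:two}
\begin{algorithmic}
\STATE \textbf{inputs}: $N=\lceil20ACH/\epsilon\rceil$, budget $T_0=20NCH/\epsilon$; set $\gamma_0^1=\gamma_0^2=\delta_\varnothing$.
\FOR{$t=0,\ldots,H-1$}
\STATE -- fail if $W_t^1W_t^2=0$
\STATE -- set $N_t^1=\lceil NW_t^1/W_t^2\rceil$ and $N_t^2=\lceil NW_t^2/W_t^1\rceil$
\STATE -- fail if $\sum_{s\leq t}(N^1_s+N_s^2)>T_0$; otherwise apply \eqref{eq:step} to both filters
\ENDFOR
\STATE \textbf{return} a draw from $r\gamma^1_H/W^1_H$, failing if $W^1_H=0$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:two}
For $\epsilon\in(0,1)$, algorithm \ref{alg:two} has error at most $\epsilon$, $\E T\lesssim AC^2H^2/\epsilon$ and $T\lesssim AC^2H^2/\epsilon^2$.
\end{prop}

The proof uses the last bound of lemma \ref{lem:filters}(ii) twice. It controls the variance because $\omega^1_tS^1_t\leq W^2_tS^1_t/N$. It also controls the cost, because (iii) gives $W_t^1/W_t^2\leq4W_t^1S_t^2$ for as long as $M_t^2(1)\geq1/2$.

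\subsection{Guides with a large accuracy constant}\label{sec:tree}

When $C$ is much larger than $H$, it is better to compare a filter with many others. Let
$$D=\lceil\log_2(1/\epsilon)\rceil,\qquad u=(D+1)ACH,\qquad m=\lceil16(D+2)^2Hu/\epsilon\rceil .$$
Take a complete binary tree of height $D$, with leaves at height $0$. Each node holds a \emph{pool} of filters. Initially each leaf holds $m$ filters, indexed from left to right, and the other pools are empty. At each time $t<H$, visit the nodes in order of increasing height. At a node of height $j$ with a non-empty pool:
\begin{enumerate}
\item Move the filter with the largest $W_t$ to the parent's pool, breaking ties by lowest index. If the node is the root, remove this filter and stop it.
\item For each remaining filter $i$ with $W_t^i>0$, take a step of size $\lceil m2^jW_t^i/\sum_{i'}W_t^{i'}\rceil$, where the sum is over the remaining pool.
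\end{enumerate}
Let $I_j$ be the final pool of the leftmost node of height $j$. Independently, draw $J\in\{0,\ldots,D\}$ with $\Pr(J\geq j)=2^{-j}$. The sampler returns a draw from the normalisation of
\begin{equation}\label{eq:tree}
\Gamma=\sum_{j=0}^J2^j\Gamma_j,\qquad \Gamma_j=\frac1{m2^j}\sum_{i\in I_j}M_H^i .
\end{equation}
The unknown factor $1/Z$ cancels on normalising. No pool is affected by the pools above it. We therefore draw $J$ first and simulate only the subtree of the leftmost node of height $J$. Random truncation of this kind is due to \citet{mcleish2011} and \citet{rhee2015}.

\begin{prop}\label{prop:tree}
For $\epsilon\in(0,1)$, this sampler has error at most $\epsilon$ and $\E T\lesssim ACH^3\log^5(2/\epsilon)/\epsilon$.
\end{prop}

\section{Lower bound analysis}\label{sec:lower}

In this section we work in the following range, where $c_0$ is a sufficiently large absolute constant.

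\medskip\noindent\textbf{(C)} \emph{$A\geq2$ is an integer, $C\geq8$, $0<\epsilon\leq1/4$ and $H\geq c_0\log^3(CH/\epsilon)$.}

\subsection{A family of hard instances}\label{sec:instances}

The idea is that a string of target mass $p$ can be hidden among about $C/p^2$ equally scored strings without violating (B). Since (B) constrains each length separately, we can hide about $H$ strings of mass $p\approx\epsilon/H$, each at a different length. To exploit a lack of calibration, we add false hiding places at lengths where $Z_t$ is large.

Let $\Sigma=\{0,\ldots,A-1\}$ and let $P$ be uniform. Take integers $K\geq0$, $L\geq1$ and a power of two $n$, such that $\kappa=2^K\leq\min\{n,C/8\}$. Put $p=2\epsilon/n$ and $s=2K+2$. Let $\ell$ be the largest integer with $p^22^\ell\leq C/16$, so that $\ell\geq1$. A \emph{key} is an element of $\{0,1\}^\ell\times\Sigma$. The number of keys is even, at least $4$, and satisfies
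\begin{equation}\label{eq:Q}
Q=A2^\ell\geq\frac{ACn^2}{128\epsilon^2}.
\end{equation}

\paragraph{Secrets.} There are $n$ \emph{labels} and $L$ successive \emph{stages}. Each stage consists of \emph{phases} $k=0,\ldots,K$. Phase $k$ has \emph{gates} $1,\ldots,2n$, split into $n/2^k$ fixed blocks of $2^{k+1}$ gates. Independently for every phase of every stage:
\begin{itemize}
\item assign the labels to the blocks uniformly at random, with $2^k$ labels per block;
\item independently in each block, choose a uniform injection $i\mapsto g_i$ from its labels to its gates;
\item give each label $i$ an independent uniform key $y_i$.
\end{itemize}
The gates $g_i$ are \emph{private} and the others are \emph{shared}. The \emph{secret} of $i$ is $(g_i,y_i)$. The set $O_i$ of gates \emph{offered} to $i$ consists of $g_i$ and the $2^k$ shared gates of its block.

\paragraph{Target.} Encode a pair $(g,y)$ by the word $0^{(g-1)s}\,1\,y\,0^{(2n-g)s}$. The string $\xi^i$ consists of the symbol $1$, then $\log_2n$ bits naming $i$, then the encoded secrets of $i$ in all phases in order, then zeros up to length $H$. This fits provided that
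\begin{equation}\label{eq:fit}
5nL(K+1)^2+L(K+1)(\ell+1)\leq H .
\end{equation}
Let $\pi$ put mass $p$ on each $\xi^i$ and mass $1-2\epsilon$ on $0^H$.

\paragraph{Guide.} For each label $i$ and each phase, with $z$ the prefix of $\xi^i$ preceding that phase, define
\begin{align*}
w(z\,0^q)&=p, &&0\leq q\leq(2n-1)s,\\
w(z\,0^{(g-1)s}\,1\,b)&=2^{-j}\lambda_j\mathbf 1\{g\in O_i\},&&1\leq g\leq 2n,\quad b\in\{0,1\}^j,\quad0\leq j\leq\ell,
\end{align*}
where $\lambda_j=2^{(j-\ell)/2}$. Strings of the first kind are \emph{waiting}. Those of the second kind are \emph{inside gate $g$ at depth $j$}. For all other $x$ put $w(x)=\pi_{|x|}(x)$. Finally, set $V(x)=A^{|x|}w(x)$ and $r=V|_{\Sigma^H}$.

\begin{lem}\label{lem:valid}
Every such instance has target $\pi$ and satisfies (A) and (B). If $K=0$, the guide can be calibrated by dividing it, at each length, by a constant which does not depend on the secrets.
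\end{lem}

\subsection{Bounds for all samplers}

Say that a sampler \emph{clears} a stage if it evaluates $V$ at a string which agrees with some $\xi^i$ up to the end of the last key of that stage.

\begin{lem}\label{lem:stage}
Fix a stage. Condition on the sampler's randomness and on the random choices in all other stages. Then the probability of clearing this stage is at most $512\,\E T/(\kappa Q)$, where the expectation is also conditional.
\end{lem}

Finding a secret in phase $k$ takes about $2^kQ$ guesses. A sampler can shorten this search by bringing two labels of one block into the phase and comparing their offered gates. That becomes efficient only when about $n/2^k$ labels have passed the previous phase, which is itself expensive.

\begin{prop}\label{prop:lower}
Assume (C) and put $\mu=\min\{C,H\}$. Then
$$\Tmean\gtrsim\frac{AC\mu H^2}{\epsilon\log^6\mu},\qquad \Tmax\gtrsim\frac{AC\mu H^2}{\epsilon^2\log^6\mu\,\log^3(1/\epsilon)}.$$
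For the class of calibrated guides, $\Tmean\gtrsim ACH^2/\epsilon$ and $\Tmax\gtrsim ACH^2/(\epsilon\log(1/\epsilon))^2$.
\end{prop}

\subsection{Application to particle methods of fixed width}

A \emph{particle method of width $N$} works in rounds $t=1,\ldots,H$. In round $t$ it evaluates $V$ at no more than $N$ strings of length $t$, each extending a string from the previous round. It then returns a string from round $H$, or fails. This includes SMC with any resampling rule.

\begin{prop}\label{prop:width}
Assume (C). If a particle method of width $N$ has error at most $\epsilon$ on all instances with a calibrated guide, then
$$N\gtrsim\frac{ACH^2}{\epsilon^2\log^2(H/\epsilon)}.$$
\end{prop}

So the number of particles prescribed by \eqref{eq:known} is nearly the smallest possible. Our samplers must sometimes use this many particles too. They save by doing so only in few rounds or in rare runs.

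\section{Discussion}\label{sec:discussion}

\paragraph{A combined query complexity bound.} Propositions \ref{prop:cal}--\ref{prop:lower} give the following theorem. Its upper bound on $\Tmax$ in the case $C>H$ is the known bound \eqref{eq:known}.

\begin{thm}\label{thm:main}
Assume (C) and put $\mu=\min\{C,H\}$. Over the instances satisfying (A) and (B),
\begin{align*}
\frac{AC\mu H^2}{\epsilon\log^6\mu}\;&\lesssim\;\Tmean\;\lesssim\;\frac{ACH^2}{\epsilon}\min\{C,\,H\log^5(1/\epsilon)\},\\
\frac{AC\mu H^2}{\epsilon^2\log^6\mu\,\log^3(1/\epsilon)}\;&\lesssim\;\Tmax\;\lesssim\;\frac{AC\mu H^2}{\epsilon^2}.
\end{align*}
Over those with a calibrated guide, $\Tmean\asymp ACH^2/\epsilon$.
\end{thm}

For fixed $C$ there is no logarithmic gap in $\Tmean$. In that case backtracking and look-ahead cannot improve on the worst-case expected cost of algorithm \ref{alg:two} by more than a constant factor.

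\paragraph{The value of calibration.} SMC is unaffected by rescaling the guide at each length. Nevertheless, knowing those $H$ scales reduces the optimal cost by a factor of $\min\{C,H\}$, up to logarithms.

\paragraph{What remains open.} We have not determined the exact logarithmic factors, nor the optimal cost outside the range (C). In particular, we do not treat nearly exact guides, for which $C$ is close to $1$. The guides of section \ref{sec:instances} are accurate only on average, so the lower bounds do not apply to uniformly accurate guides.

\appendix

\section{Proofs and supporting results for section \ref{sec:upper}}

\begin{proof}[Proof of proposition \ref{prop:snis}]
Fix $E\subset\Sigma^H$ and let $f=\mathbf 1_E-\pi(E)$, $U=\Gamma(f)$ and $B=\Gamma(1)$. Let $\rho$ be the conditional probability, given $\Gamma$, that the output lies in $E$, minus $\pi(E)$. Then $|\rho|\leq1$ and $U=\rho B$, including when $B=0$. Hence
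$$\rho=U-U(B-1)+\rho(B-1)^2 .$$
Since $\pi(f)=0$, we have $|\E U|\leq b$, $\E U^2\leq v$ and $\E(B-1)^2\leq v$. The Cauchy--Schwarz inequality gives $|\E\rho|\leq b+2v$. Events which include failure are complements of events already treated.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:filters}]
Let $\mathcal F_t$ be the joint history at time $t$. As $\Sigma$ is finite, all the measures have bounded mass. They charge only strings of positive base probability. On such strings, (B) shows that $V=0$ implies $h=0$, and hence $h_f=0$. For a filter which has not been stopped, \eqref{eq:step} gives, for any function $\varphi$,
\begin{equation}\label{eq:mean}
\E[\gamma_{t+1}(\varphi)|\mathcal F_t]=\gamma_t(\mathbf 1_{V>0}P\varphi).
\end{equation}

(i) Taking $\varphi=h_f$ and using $Ph_f=h_f$ gives the martingale property. Stopped filters have zero increments. Increments of different filters are conditionally independent, so their martingales are uncorrelated. By (A), $P(h_f^2)\leq P(h^2)\leq Ah\,Ph=Ah^2$. So, when a step is taken,
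$$\mathrm{Var}(M_{t+1}(f)|\mathcal F_t)\leq\frac{W_t^2}{N_t}\sum_{x:V(x)>0}\frac{\gamma_t(x)V(x)}{W_t}\,\frac{Ah(x)^2}{V(x)^2}=A\omega_tS_t .$$
Otherwise the increment is zero. Take expectations and sum over $t$.

(ii) For $\varphi,\psi\geq0$ and $i\neq j$, conditional independence and \eqref{eq:mean} give
$$\E[\gamma^j_{t+1}(\varphi)\gamma^i_{t+1}(\psi)|\mathcal F_t]\leq\gamma_t^j(P\varphi)\gamma_t^i(P\psi).$$
This also holds if either filter is stopped. By induction, $\E[\gamma_t^j(\varphi)\gamma_t^i(\psi)]\leq\pref_t(\varphi)\pref_t(\psi)$, and similarly $\E\gamma^i_t(\varphi)\leq\pref_t(\varphi)$. Apply these bounds to $V$ and $h^2/V$, and use (B).

(iii) This is the Cauchy--Schwarz inequality for $\gamma_t^i$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:cal}]
Run one filter with $N_t=\lceil NW_t\rceil$, where $N=\lceil8ACH/\epsilon\rceil$, and draw from the normalisation of $r\gamma_H$. We have $\omega_t\leq1/N$ and $\E S_t\leq2C$. By lemma \ref{lem:filters}, proposition \ref{prop:snis} applies to $M_H$ with $b=0$ and $v=2ACH/N\leq\epsilon/4$. Also $\E\sum_tN_t\leq H(2N+1)$. Declare failure just before the total size would exceed $2H(2N+1)/\epsilon$. By Markov's inequality this adds at most $\epsilon/2$ to the error.
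\end{proof}

\begin{proof}[Proof of proposition \ref{prop:two}]
Consider the same two filters with no budget, both being stopped as soon as $W_t^1W_t^2=0$. For $\{i,j\}=\{1,2\}$ we have $\omega_t^i\leq W_t^j/N$. Lemma \ref{lem:filters} therefore gives, for all $|f|\leq1$,
$$\E M_H^i(f)=\pi(f),\qquad\E[(M_H^i(f)-\pi(f))^2]\leq v:=ACH/N\leq\epsilon/20 .$$
By proposition \ref{prop:snis}, a draw from the normalisation of $M_H^1$ has error at most $2v$. Algorithm \ref{alg:two} can be coupled to agree with this draw whenever it does not fail.

Let $\tau$ be the first $t\leq H$ with $\min_iM_t^i(1)<1/2$, and $\tau=\infty$ if there is none. By Doob's maximal inequality, $\Pr(\tau<\infty)\leq8v$. If $W_t^i=0$ for a running filter then $M_t^i(1)=0$, so neither filter is stopped before $\tau$. For $t<\tau$, lemma \ref{lem:filters}(iii) gives $1/W_t^j\leq4S_t^j$. Hence
$$\E[N_t^i\mathbf 1_{t<\tau}]\leq1+4N\,\E[W_t^iS_t^j]\leq5NC .$$
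So $T'=\sum_{t<\min\{\tau,H\}}(N_t^1+N_t^2)$ satisfies $\E T'\leq10NCH$.

The algorithm does not fail if $\tau=\infty$ and $T'\leq T_0$. Its error is thus at most
$$2v+8v+10NCH/T_0\leq\epsilon .$$
Its cost is always at most $T_0+1$, and is at most $T'+1$ if $\tau=\infty$. Therefore $\E T\leq1+10NCH+8vT_0\leq1+18NCH$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:tree}]
We analyse the whole tree, which is independent of $J$. Fix $|f|\leq1$ and write $M^i=M_H^i(f)$.

\emph{Second moments.} Let $B_j(i)$ be the set of $m2^j$ filters which start below the height-$j$ ancestor of the initial leaf of $i$. Suppose $i$ takes a step at height $j$. The filter just removed from its pool belongs to $B_j(i)$ and has weight at least $W_t^i$. So the remaining pool has total weight at most $\sum_{i'\in B_j(i)\setminus\{i\}}W_t^{i'}$. In all cases, then,
$$\omega_t^i\leq\sum_{j=0}^D\frac1{m2^j}\sum_{i'\in B_j(i)\setminus\{i\}}W_t^{i'} .$$
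Lemma \ref{lem:filters} gives $\mathrm{Var}(M^i)\leq u$, and so $\E(M^i)^2\leq2u$. If $I$ is a random subset of a fixed set of $q$ filters and $|I|\leq2H$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:subset}
\E\Big[\Big(\frac1q\sum_{i\in I}M^i\Big)^2\Big]\leq\frac{4Hu}{q}.
\end{equation}

\emph{Bias.} The $2^{D-j}$ subtrees of height $j$ evolve with the same law. Every filter either ends in a pool or is stopped. Therefore
$$\E\Gamma(f)=\sum_{j=0}^D\E\Gamma_j(f)=\pi(f)-\frac1{m2^D}\,\E\sum_{i\text{ stopped}}M^i .$$
At most $H$ filters are stopped. By \eqref{eq:subset} and $2^{-D}\leq\epsilon$, the bias is at most $(4Hu\epsilon/m)^{1/2}\leq\epsilon/4$.

\emph{Mean square error.} Each node passes up at most $H$ filters. Thus $I_0$ omits at most $H$ of its original $m$ filters, and $|I_j|\leq2H$ for $j\geq1$. Using that the $M^i$ are uncorrelated, and then \eqref{eq:subset}, we obtain the $L^2$ bounds
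$$\|\Gamma_0(f)-\pi(f)\|_2\leq\sqrt{u/m}+2\sqrt{Hu/m},\qquad\|\mathbf 1_{J\geq j}2^j\Gamma_j(f)\|_2\leq2\sqrt{Hu/m}\quad(j\geq1).$$
Hence $\E[(\Gamma(f)-\pi(f))^2]\leq4(D+2)^2Hu/m\leq\epsilon/4$. Proposition \ref{prop:snis} bounds the error by $3\epsilon/4$.

\emph{Cost.} A pool of height $j$ has at most $m2^j$ members, so its sizes sum to at most $2m2^j$ at each time. The simulated subtree therefore costs at most $2mH(J+1)2^J$. As $\E2^J\leq D+1$, we get $\E T\leq1+2mH(D+1)^2$.
\end{proof}

\section{Proofs and supporting results for section \ref{sec:lower}}

\begin{proof}[Proof of lemma \ref{lem:valid}]
No string of length $H$ is waiting or inside a gate, so $w=\pi$ on $\Sigma^H$ and the target is $\pi$. Since $h(x)=A^{|x|}\pi_{|x|}(x)$, (A) holds. For (B) we must bound $Z_tR_t$, where
$$Z_t=\sum_{|x|=t}w(x),\qquad R_t=\sum_{|x|=t}\pi_t(x)^2/w(x).$$

Strings which are not inside a gate contribute between $1-2\epsilon$ and $1+np$ to $Z_t$, hence between $1/2$ and $2$. They contribute at most $1$ to $R_t$, because $w=\pi_t$ on those with $\pi_t>0$.

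Call a gate \emph{open at depth $j$} if the strings inside it at depth $j$ have length $t$. A private gate is offered to one label. If open at depth $j$, it contributes $\lambda_j$ to $Z_t$, and it contributes $p^22^j/\lambda_j=p^22^\ell\lambda_j\leq C\lambda_j/16$ to $R_t$. A shared gate contributes at most $\kappa\lambda_j$ to $Z_t$, and nothing to $R_t$.

The open gates lie in one phase, and their depths differ by multiples of $s$. Since $2^{-s/2}=1/(2\kappa)$, the values $\lambda_j$ of all but the deepest open gate sum to at most $1/\kappa$. If the deepest is private, or none is open, then
$$Z_tR_t\leq4(1+C/8)\leq C .$$
If the deepest is shared, then
$$Z_tR_t\leq(3+\kappa)\Big(1+\frac{C}{16\kappa}\Big)\leq4\kappa+C/4\leq C .$$

If $K=0$, every gate is offered to exactly one label. Let $\zeta_t$ be $1$ plus the sum of $\lambda_j$ over the open gates. This does not depend on the secrets, $\zeta_0=\zeta_H=1$, and $Z_t/\zeta_t\in[1/2,2]$.
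\end{proof}

\subsection{Proof of lemma \ref{lem:stage}}

Under the conditioning, the sampler is deterministic. We embed it in a game which gives it extra information.

\emph{The game.} All labels are \emph{admitted} to phase $0$. A label is admitted to phase $k\geq1$ after its secret in phase $k-1$ is \emph{disclosed}. On admission, the player is told the label's block and offered gates. A move is a guess at an undisclosed secret of an admitted label, and the player is told whether it is right. A secret in phase $k$ is disclosed as soon as:
\begin{enumerate}[label=(\alph*)]
\item it is guessed; or
\item it has received $2^kQ/2$ wrong guesses; or
\item its label and another label of the same block have both been admitted.
\end{enumerate}
Pending admissions are processed one at a time, in a fixed order, before the next move. Let $X_k$ and $G_k$ count the disclosures and guesses in phase $k$, and let $G=\sum_kG_k$. The game is \emph{won}, and ends at once, when $X_K\geq1$ or when $2^kX_k>n/32$ for some $k<K$. Otherwise it ends when the sampler does.

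\emph{Simulation.} To answer a query $x$, the player reads its label and goes through the phases in order. If $x$ contains a complete pair $(g,y)$ for a phase, the player compares it with the secret if that is disclosed, and guesses it otherwise. A wrong pair or a departure from the format gives $w(x)=0$. If $x$ ends before the pair is complete, $w(x)$ is determined by the offered gates, which the player knows. In all other cases $w(x)$ is determined by the comparisons and by the other stages. Thus each query causes at most one wrong guess. Moreover, if the sampler clears the stage, the game is won at or before that query.

\emph{Conditional laws.} A transcript of the game is an intersection of events concerning single phases, so the phases remain independent given the transcript. In one phase, it specifies the blocks and offered gates of the admitted labels, the disclosed secrets, and some excluded values for the other admitted labels. Two facts follow.

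First, the probability of these data given the full assignment to blocks depends only on the blocks of the admitted labels. So the other labels are still assigned uniformly to the remaining places.

Second, an admitted label $i$ with an undisclosed secret is the only admitted label of its block, by (c). Given the assignment, blocks are independent. The pair (set of shared gates, $g_i$) is uniform over its possible values, so $g_i$ is uniform on $O_i$ given $O_i$. Hence the secret of $i$ is uniform on its $(2^k+1)Q$ possible values, less those excluded.

\emph{Counting disclosures.} By the second fact and (b), each guess in phase $k$ is right with conditional probability at most $2/(2^kQ)$. This is at most $1/2$, so $\E G$ is at most twice the expected number of wrong guesses, and $\E G\leq2\E T$. Rules (a) and (b) each account for at most $2\E G_k/(2^kQ)$ disclosures in expectation.

Rule (c) never applies in phase $0$. At an admission to phase $k\geq1$ the game has not been won, so the number $a$ of earlier admissions satisfies $a\leq X_{k-1}\leq n2^{-k}/16$. By the first fact, the new label joins an occupied block with conditional probability at most $a2^k/(n-a)\leq1/8$. This discloses at most two new secrets. There are at most $X_{k-1}$ admissions in all, so at the end of the game
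$$\E X_k\leq\frac{4\E G_k}{2^kQ}+\frac14\E X_{k-1},\qquad X_{-1}=0 .$$
Multiply by $2^k$, sum over $k$ and rearrange:
$$\E\sum_{k=0}^K2^kX_k\leq\frac{8\E G}{Q}\leq\frac{16\E T}{Q}.$$
If the game is won, then $\sum_k2^kX_k\geq\min\{\kappa,n/32\}\geq\kappa/32$. Markov's inequality completes the proof.\qed

\subsection{Other proofs for section \ref{sec:lower}}

Below we always have $L\leq\lceil\log_2(2H/\epsilon)\rceil$, and $K$ satisfies
\begin{equation}\label{eq:K}
2^K\leq\min\Big\{\frac C8,\ \frac{H}{10L(K+1)^2}\Big\}.
\end{equation}
By (C), $K=0$ is allowed. Let $n$ be the largest power of two not exceeding $H/(10L(K+1)^2)$, so that $n\geq\kappa$. We have $K+1\leq\log_2H$ and $\ell+1\leq\log_2(CH^2/\epsilon^2)$. So (C) makes each term on the left of \eqref{eq:fit} at most $H/2$. By \eqref{eq:Q},
\begin{equation}\label{eq:Qfinal}
Q\gtrsim\frac{ACH^2}{\epsilon^2L^2(K+1)^4}.
\end{equation}
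On every instance, a sampler with error at most $\epsilon$ returns one of the $\xi^i$ with probability at least $\epsilon$. The same is then true for the random instance.

\begin{proof}[Proof of proposition \ref{prop:lower}]
The returned string counts as an evaluation, so returning some $\xi^i$ clears every stage. With $L=1$, lemma \ref{lem:stage} gives $\epsilon\leq512\E T/(\kappa Q)$ on average over instances. Therefore
\begin{equation}\label{eq:lowmean}
\Tmean\geq\epsilon\kappa Q/512 .
\end{equation}

Next take $L=\lceil\log_2(2/\epsilon)\rceil$, and suppose that $T\leq\kappa Q/1024$ always. Let $E_l$ be the event that stage $l$ is cleared, with $E_0$ the sure event, so that $E_l\subset E_{l-1}$. The answers received before the first query which clears stage $l-1$ do not depend on stage $l$ or later stages. So $E_{l-1}$ is determined by the sampler's randomness and the first $l-1$ stages. Lemma \ref{lem:stage} now gives $\Pr(E_l)\leq\Pr(E_{l-1})/2$. Then $\Pr(E_L)\leq\epsilon/2$, a contradiction. Therefore
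\begin{equation}\label{eq:lowmax}
\Tmax\geq\kappa Q/1024 .
\end{equation}

For calibrated guides, take $K=0$ and substitute \eqref{eq:Qfinal} into \eqref{eq:lowmean} and \eqref{eq:lowmax}. The rescaling in lemma \ref{lem:valid} gives the sampler no information.

For general guides, take the largest $K$ satisfying \eqref{eq:K}. Then $K+3\leq\log_2\mu$. Since $K+1$ violates \eqref{eq:K}, we also have $\kappa\geq\mu/(20L\log_2^2\mu)$. Substitute this and \eqref{eq:Qfinal} into \eqref{eq:lowmean} and \eqref{eq:lowmax}.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:width}]
Take $K=0$, $L=\lceil\log_2(2H/\epsilon)\rceil$ and the calibrated guide. Fix a label $i$. Let $F_l$ be the event that the method evaluates the prefix of $\xi^i$ which ends with its key in stage $l$. To return $\xi^i$, all of $F_1,\ldots,F_L$ must occur.

Condition on the method's randomness and on all random choices other than that key. This fixes the length $t$ of the prefix. No value of $V$ at a length below $t$ depends on the key, so $F_1,\ldots,F_{l-1}$ are determined. In round $t$, an evaluation can reveal about the key only whether it equals one candidate. Hence $F_l$ has conditional probability at most $N/Q$.

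It follows that some $\xi^i$ is returned with probability at most $n(N/Q)^L$. If $N\leq Q/2$, this is at most $\epsilon/2$, a contradiction. So $N>Q/2$, and \eqref{eq:Qfinal} gives the result.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Agapiou et~al.(2017)]{agapiou2017} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso and A.~M. Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statistical Science}, 32(3), 2017.
\bibitem[Andrieu et~al.(2018)]{andrieu2018} C.~Andrieu, A.~Lee and M.~Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 24(2), 2018.
\bibitem[Crisan et~al.(1999)]{crisan1999} D.~Crisan, P.~Del~Moral and T.~Lyons. Discrete filtering using branching and interacting particle systems. \emph{Markov Processes and Related Fields}, 5(3), 1999.
\bibitem[Del~Moral(2004)]{delmoral2004} P.~Del~Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
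\bibitem[Golowich et~al.(2026)]{golowich2026} N.~Golowich, F.~Chen, D.~Rohatgi, R.~Singhal, C.~Domingo-Enrich, D.~J. Foster and A.~Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
\bibitem[Grassberger(1997)]{grassberger1997} P.~Grassberger. Pruned-enriched Rosenbluth method: simulations of $\theta$ polymers of chain length up to 1\,000\,000. \emph{Physical Review E}, 56, 1997.
\bibitem[Huggins and Roy(2019)]{huggins2019} J.~H. Huggins and D.~M. Roy. Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via $\infty$-ESS, and an application to particle Gibbs. \emph{Bernoulli}, 25(1), 2019.
\bibitem[Lew et~al.(2023)]{lew2023} A.~K. Lew, T.~Zhi-Xuan, G.~Grand and V.~K. Mansinghka. Sequential Monte Carlo steering of large language models using probabilistic programs. arXiv:2306.03081, 2023.
\bibitem[McLeish(2011)]{mcleish2011} D.~McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications}, 17(4), 2011.
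\bibitem[Paige et~al.(2014)]{paige2014} B.~Paige, F.~Wood, A.~Doucet and Y.~W. Teh. Asynchronous anytime sequential Monte Carlo. \emph{Advances in Neural Information Processing Systems}, 27, 2014.
\bibitem[Rhee and Glynn(2015)]{rhee2015} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5), 2015.
\bibitem[Rohatgi et~al.(2025)]{rohatgi2025} D.~Rohatgi, A.~Shetty, D.~Saless, Y.~Li, A.~Moitra, A.~Risteski and D.~J. Foster. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149, 2025.
\bibitem[Verg\'e et~al.(2015)]{verge2015} C.~Verg\'e, C.~Dubarry, P.~Del~Moral and E.~Moulines. On parallel implementation of sequential Monte Carlo methods: the island particle model. \emph{Statistics and Computing}, 25(2), 2015.
\bibitem[Whiteley(2026)]{whiteley2026} N.~Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.
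\bibitem[Zhao et~al.(2024)]{zhao2024} S.~Zhao, R.~Brekelmans, A.~Makhzani and R.~Grosse. Probabilistic inference in language models via twisted sequential Monte Carlo. \emph{International Conference on Machine Learning}, 2024.
\bibitem[Zhu and Lu(2026)]{zhu2026} Y.~Zhu and Y.~Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.
\end{thebibliography}

\end{document}
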